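\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\Vhat}{\widehat V}
\newcommand{\Phat}{\widehat P}
\newcommand{\Qhat}{\widehat Q}
\newcommand{\pihat}{\widehat\pi}
\newcommand{\pmin}{\underline p}
\newcommand{\lmin}{\underline\lambda}
\newcommand{\KL}{D_{\mathrm{KL}}}

\title{A Short Proof of Sample Complexity Bounds for\\ Distributionally Robust Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of learning, from a simulator, a policy that does well against every transition model in a ball around the simulated one. Xu, Panaganti and Kalathil (2023) showed that $\tilde O(SAH^5/\epsilon^2)$ samples suffice with $S$ states, $A$ actions and horizon $H$, for total variation, chi-square, Kullback-Leibler and Wasserstein balls. We give a short proof that uses no covering argument, no duality for the chi-square and Kullback-Leibler balls, and no concentration result beyond the scalar Chernoff bound. It rests on a deterministic fact: for a fixed value function, the worst-case expectation over a ball is controlled by at most $S^2$ ordinary expectations under its center. One theorem then yields the five original bounds with their constants, and removes their blow-up at small radius. One original Kullback-Leibler bound is false as printed for very large radii. In that regime we prove it under an explicit minimum sample size, which is necessary up to a logarithmic factor.
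\end{abstract}

\section{Introduction}

A policy trained in a simulator is deployed on a system that the simulator only approximates. Distributionally robust reinforcement learning (DR-RL) accounts for this by scoring a policy under the least favorable model in a ball around the simulated, or nominal, model. If the nominal model is known, robust dynamic programming finds the best policy \citep{iyengar,nilim}. If it can only be sampled, one can center the balls at its empirical estimate. The difficulty is that a worst-case expectation is a nonlinear function of the center, so its estimate is not an average of independent variables.

Early sample complexity bounds were quadratic in the number of states \citep{zhou,yang,panaganti}. \citet{xpk} obtained linear dependence for their Robust Phased Value Learning (RPVL) algorithm and four kinds of ball (Table~\ref{tab}). For each ball they use a dual formula, bound the dual variable, cover its range by a grid, and control the discretization error. Their chi-square proof also needs concentration for convex Lipschitz functions and a bias estimate of \citet{duchi}. Their Kullback-Leibler (KL) proof needs the empirical dual optimizer to be localized. These covering estimates remain in use \citep{dam}.

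Other work has mainly sharpened the rates, in discounted problems. \citet{clavier} and \citet{shi} improve the dependence on the horizon for total variation (TV), and the latter also treat chi-square. KL bounds that stay finite at small radius appear in \citet{wangsi}, \citet{li} and \citet{wangdeng}. In the average-reward setting, \citet{lu} analyze all four kinds of ball together, but each of their bounds depends on the smallest positive transition probability. The TV, chi-square and Wasserstein bounds considered here have no such dependence.

The closest works to ours in method come from distributionally robust optimization. \citet{levy} bound the bias of the empirical chi-square robust value through the quantile representation of \citet{kusuoka}, Chernoff bounds and the Cauchy--Schwarz inequality. For binary losses, \citet{xlp} avoid a grid of multipliers by building a confidence band for one distribution function.

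\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{lcccc}
\toprule
& TV & chi-square & Kullback-Leibler & Wasserstein\\
\midrule
\citet{xpk} & $1$ & $\frac{(1+\rho)^2}{(\sqrt{1+\rho}-1)^2}$ & $\frac{e^{3H/\lmin}}{\rho^2}$ or $\frac{1}{\rho^2\pmin^2}$ & $\frac{(B_p+\rho^p)^2}{\rho^{2p}}$\\
Theorem~\ref{thm:main} & $1$ & $1+\rho$ & $1/\pmin$ & $1$\\
\bottomrule
\end{tabular}
\caption{The factor multiplying $SAH^5/\epsilon^2$, up to constants and logarithms. Here $\rho$ is the radius, $\pmin$ the smallest positive nominal probability, $\lmin$ a problem-dependent parameter, and $B_p$ the largest transport cost.}
\label{tab}
\end{table}

\paragraph{Our Contributions:}
(1) We prove one bound for all four balls (Theorem~\ref{thm:main}, proved in Section~\ref{sec:analysis}). The target bounds already contain $\log S$, so a union bound over polynomially many test functions costs only a constant. We exhibit such functions, with no discretization error. For TV and Wasserstein they come from the breakpoints of a linear program. For chi-square and KL they are the indicators of the $k$ lowest-valued states, $k=1,\dots,S$.
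(2) We deduce Theorems 1--5 of \citet{xpk} with their constants, correcting the fourth at large radius (Theorem~\ref{thm:source}).

\begin{remark}
$(i)$ The algorithm, the error recursion and the use of independence between stages are those of \citet{xpk}, who follow \citet{kakade}. We replace their one-step estimates, which make up most of their proof.
$(ii)$ The transport dual is standard \citep{blanchet,gao}, and piecewise linearity is familiar from algorithms for TV balls \citep{iyengar,ho}. The rearrangement in Proposition~\ref{prop:div} is the idea behind quantile representations of risk measures and their continuity \citep{kusuoka,pichler,shapiro}. What we add is their use to reduce the statistical problem to finitely many scalar means.
$(iii)$ We do not claim the chi-square or KL rates as new; see \citet{shi} and \citet{li} for discounted counterparts.
\end{remark}

\section{Preliminaries and Problem Formulation}

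\paragraph{Notations:} We write $[k]=\{1,\dots,k\}$, $\Delta(\cS)$ for the distributions on a finite set $\cS$, and $Pg=\sum_xP(x)g(x)$. All norms are supremum norms.

\paragraph{Robust Markov Decision Process:} The state space $\cS$ and action space $\cA$ have $S$ and $A$ elements. At stage $h\in[H]$ there are known rewards $r_h(s,a)\in[0,1]$ and unknown nominal transitions $P^o_{h,s,a}\in\Delta(\cS)$. Let $\pmin$ be the smallest positive entry of $P^o$. Separately for each $(h,s,a)$, an adversary may replace $P^o_{h,s,a}$ by any $P$ with $D(P,P^o_{h,s,a})\le\rho$, where $\rho>0$. The robust value $V^\pi_h(s)$ of a deterministic Markov policy $\pi$ is its least possible expected total reward from state $s$ at stage $h$. We set $V^*_h=\max_\pi V^\pi_h$.

\paragraph{Choices of Uncertainty Sets:} The four choices of $D$ form two pairs.

$(i)$ \emph{Transport costs.} $D(P,Q)$ is the minimum of $\sum_{x,y}\nu(x,y)c(x,y)$ over couplings $\nu$ of $Q$ and $P$. The cost $c(x,y)=\mathbf 1\{x\ne y\}$ gives the TV distance $\frac12\sum_x|P(x)-Q(x)|$. The cost $c=d^p$, for a metric $d$ and $p\ge1$, gives the Wasserstein ball, and we put $B_p=\max d^p$. Our bound does not involve the budget, so it holds whether that is taken to be $\rho$ or $\rho^p$.

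$(ii)$ \emph{Divergences.} $D(P,Q)=\sum_{x:Q(x)>0}Q(x)f(P(x)/Q(x))$ if $P\ll Q$, and $D(P,Q)=\infty$ otherwise. The convex functions $f(u)=(u-1)^2$ and $f(u)=u\log u$ give chi-square and KL.

\paragraph{Robust Dynamic Programming:} For a center $Q\in\Delta(\cS)$, let
\[
L_QV=\min\{PV: P\in\Delta(\cS),\ D(P,Q)\le\rho\}.
\]
All values vanish at stage $H+1$, and the robust Bellman equations \citep[Theorems 2.1 and 2.2]{iyengar} read
\begin{equation}\label{eq:bellman}
V^*_h(s)=\max_a\big\{r_h(s,a)+L_{P^o_{h,s,a}}V^*_{h+1}\big\},\qquad
V^\pi_h(s)=r_h(s,\pi_h(s))+L_{P^o_{h,s,\pi_h(s)}}V^\pi_{h+1}.
\end{equation}

\section{Algorithm and Sample Complexity}

RPVL draws $N$ samples from each $P^o_{h,s,a}$, all independently, for a total of $NSAH$. Let $\Phat^o_{h,s,a}$ be their empirical distribution. Starting from $\Vhat_{H+1}=0$, it computes
\begin{equation}\label{eq:rpvl}
\Vhat_h(s)=\max_a\big\{r_h(s,a)+L_{\Phat^o_{h,s,a}}\Vhat_{h+1}\big\},\qquad h=H,\dots,1,
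\end{equation}
and takes $\pihat_h(s)$ to be a maximizing action.

\subsection{Sample Complexity Results}

\begin{theorem}[All four uncertainty sets]\label{thm:main}
Fix $\rho,\epsilon>0$ and $\delta\in(0,1)$. Let
\[
(\kappa,m)=\begin{cases}(1,\ S^2)&\text{for TV and Wasserstein},\\ (1+\rho,\ S)&\text{for chi-square},\\ (1/\pmin,\ S)&\text{for KL},\end{cases}
\qquad\qquad \ell=\log\frac{2mHSA}{\delta}.
\]
If $N\ge 2\kappa H^4\ell/\epsilon^2$, then $\|V^*_1-V^{\pihat}_1\|\le\epsilon$ with probability at least $1-\delta$.
\end{theorem}

The total sample size is thus $2\kappa SAH^5\ell/\epsilon^2$. The original statements are listed next and deduced in Appendix~\ref{app:proofs}.

\begin{theorem}[Theorems 1--5 of \citealp{xpk}]\label{thm:source}
Fix $\rho>0$ and $\delta\in(0,1)$. Let $\epsilon\in(0,8H)$ in (i) and (ii), and $\epsilon\in(0,H)$ otherwise. In each case below, $\|V^*_1-V^{\pihat}_1\|\le\epsilon$ with probability at least $1-\delta$.
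\begin{enumerate}
\item[(i)] TV: $\displaystyle N\ge\frac{8H^4}{\epsilon^2}\log\frac{32H^3SA}{\epsilon\delta}$.
\item[(ii)] Chi-square, with $C=\sqrt{1+\rho}$: $\displaystyle N\ge\frac{128C^4H^4}{(C-1)^2\epsilon^2}\log\Big(\frac{2HSA}{\delta}\Big(1+\frac{8CH^2}{\epsilon(C-1)}\Big)\Big)$.
\item[(iii)] KL: $\displaystyle N\ge\frac{2e^{3H/\lmin}H^4}{\rho^2\epsilon^2}\log\frac{8HSA}{\lmin\delta}$, for some $\lmin>0$ depending only on the problem.
\item[(iv)] KL: $\displaystyle N\ge\frac{2H^4}{\rho^2\pmin^2\epsilon^2}\log\frac{2HS^2A}{\delta}$ and, if $\rho^2\pmin>1$, also $\displaystyle N\ge\frac{10}{\pmin}\log\frac{2HS^2A}{\delta}$.
\item[(v)] Wasserstein: $\displaystyle N\ge\frac{8H^4(B_p+\rho^p)^2}{\rho^{2p}\epsilon^2}\log\frac{16H^2SA(HB_p+\max\{H,\rho^p\})}{\rho^p\delta\epsilon}$.
\end{enumerate}
\end{theorem}

\begin{remark}[The KL statements]
The second condition in (iv) is absent from the original statement, although the original proof assumes that $N$ exceeds an unspecified problem-dependent constant. Without such a condition the statement is false (Appendix~\ref{app:large}). In (iii), the original statement leaves $\lmin$ unspecified, while its proof takes $\lmin$ from an optimal dual multiplier. Theorem~\ref{thm:main} gives (iii) as stated, and Appendix~\ref{app:mult} gives it for that choice of $\lmin$ too.
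\end{remark}

\section{Sample Complexity Analysis}\label{sec:analysis}

Call $x,y\in[0,1]$ \emph{$t$-close} if $|x-y|\le t\sqrt{\max\{x,y\}}$. This implies $|x-y|\le t$. The only concentration inequality we need is the Chernoff bound, in the following form (see Appendix~\ref{app:tech}).

\begin{lemma}\label{lem:chernoff}
Let $\Qhat$ be the empirical distribution of $N$ independent samples from $Q$, and fix $g:\cS\to[0,1]$ and $t>0$. Then $Qg$ and $\Qhat g$ are $t$-close with probability at least $1-2e^{-Nt^2/2}$.
\end{lemma}

\noindent\textit{Step 1: reduction to one stage.} Let
\[
e_h=\max_{s,a}\big|L_{P^o_{h,s,a}}\Vhat_{h+1}-L_{\Phat^o_{h,s,a}}\Vhat_{h+1}\big|.
\]
Being a minimum of expectations, $L_QV$ is $1$-Lipschitz in $V$. Subtracting \eqref{eq:rpvl} from \eqref{eq:bellman} therefore gives $\|U_h-\Vhat_h\|\le\|U_{h+1}-\Vhat_{h+1}\|+e_h$, both for $U=V^*$ and for $U=V^{\pihat}$. Hence
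\begin{equation}\label{eq:rec}
\|V^*_1-V^{\pihat}_1\|\le2\sum_{h=1}^He_h.
\end{equation}

\noindent\textit{Step 2: a few expectations control $L_QV$.} This step is deterministic. Fix $V:\cS\to[0,1]$.

\paragraph{Total Variation and Wasserstein Uncertainty Sets:} Here $L_QV$ is the maximum of at most $S^2$ affine functions of $Q$.

\begin{proposition}\label{prop:transport}
There is a set $\mathcal G$ of at most $S^2$ functions $\cS\to[0,1]$ such that, for all $Q,Q'\in\Delta(\cS)$,
\[
|L_QV-L_{Q'}V|\le\max_{g\in\mathcal G}|Qg-Q'g|.
\]
\end{proposition}

\begin{proof}
$L_QV$ is the minimum of $\sum\nu(x,y)V(y)$ over $\nu\ge0$ with $\sum_y\nu(x,y)=Q(x)$ for all $x$ and $\sum\nu(x,y)c(x,y)\le\rho$. This linear program is feasible and bounded. Its dual maximizes $Qg-\lambda\rho$ subject to $\lambda\ge0$ and $g(x)\le V(y)+\lambda c(x,y)$ for all $x,y$. Thus
\[
L_QV=\max_{\lambda\ge0}\{Qg_\lambda-\lambda\rho\},\qquad g_\lambda(x)=\min_y\{V(y)+\lambda c(x,y)\}.
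\]
Since $c\ge0$ and $c(x,x)=0$, we have $0\le g_\lambda\le V\le1$.

For each $x$, the map $\lambda\mapsto g_\lambda(x)$ is a minimum of $S$ affine functions, so it has at most $S-1$ breakpoints. Let $\Lambda$ consist of $0$ and the positive breakpoints of all these maps. Then $|\Lambda|\le S^2$, and $\Lambda$ does not depend on $Q$. The dual objective is bounded above, and it is affine between consecutive points of $\Lambda$ and beyond the last one. So for every $Q$ its maximum is attained in $\Lambda$. Take $\mathcal G=\{g_\lambda:\lambda\in\Lambda\}$.
\end{proof}

\paragraph{Chi-square and KL Uncertainty Sets:} Here we move the adversary's likelihood ratio from one center to the other. Number the states so that $V(1)\le\dots\le V(S)$, and put $\Delta_k=V(k+1)-V(k)$. For $Q,Q'\in\Delta(\cS)$, let $q_k=Q([k])$ and $q'_k=Q'([k])$, with $q_0=q'_0=0$.

\begin{proposition}\label{prop:div}
Suppose that $q_k$ and $q'_k$ are $t$-close for every $k$. In the KL case, suppose also that every nonzero $\max\{q_k,q'_k\}$ is at least $\pmin$. Then $|L_QV-L_{Q'}V|\le t\sqrt\kappa$.
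\end{proposition}

\begin{proof}
Let $P$ attain $L_QV$. Split $[0,1]$ into intervals of lengths $Q(x)$, one for each $x$ in the support of $Q$, in decreasing order of $P(x)/Q(x)$. Let $w$ equal $P(x)/Q(x)$ on the interval of $x$, and put $G(u)=\int_0^uw$. Then $G$ is concave and nondecreasing, $G(0)=0$, $G(1)=1$, and $\int_0^1f(w)=D(P,Q)\le\rho$. Moreover $P([k])\le G(q_k)$, because $P([k])$ is the integral of the nonincreasing function $w$ over a set of length $q_k$.

Define a distribution by $P'(k)=G(q'_k)-G(q'_{k-1})$. Then $P'\ll Q'$, and when $Q'(k)>0$ the ratio $P'(k)/Q'(k)$ is the average of $w$ over $[q'_{k-1},q'_k]$. Jensen's inequality on each of these intervals gives $D(P',Q')\le\int_0^1f(w)\le\rho$. Summing by parts,
\begin{equation}\label{eq:transfer}
L_{Q'}V-L_QV\le P'V-PV=\sum_{k<S}\Delta_k\big(P([k])-P'([k])\big)\le\sum_{k<S}\Delta_k\big(G(q_k)-G(q'_k)\big).
\end{equation}
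The $\Delta_k$ are nonnegative with sum at most $1$, and only terms with $q_k>q'_k$ can be positive. For those, concavity gives $G(q'_k)\ge(q'_k/q_k)G(q_k)$, so
\[
G(q_k)-G(q'_k)\le G(q_k)\,\frac{q_k-q'_k}{q_k}\le t\,\frac{G(q_k)}{\sqrt{q_k}}\le t\sqrt\kappa.
\]
For chi-square, the last step is the Cauchy--Schwarz inequality with $\int_0^1w^2\le1+\rho$. For KL, it holds because $G\le1$ and $q_k\ge\pmin$. The hypotheses are symmetric in $Q$ and $Q'$, so exchanging them finishes the proof.
\end{proof}

\noindent\textit{Step 3: one union bound.}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $t=\sqrt{2\ell/N}$. We have $e_H=0$. For $h<H$, the function $V=\Vhat_{h+1}/(H-h)$ takes values in $[0,1]$ and depends only on the samples of stages after $h$. Step 2 assigns to it at most $m$ test functions: the set $\mathcal G$, or the indicators of the sets $[k]$, with ties in the numbering broken by a fixed rule.

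Let $\cE$ be the event that $P^o_{h,s,a}g$ and $\Phat^o_{h,s,a}g$ are $t$-close for all $h<H$, all $(s,a)$, and all test functions $g$ of stage $h$. These functions are independent of the samples of stage $h$. Applying Lemma~\ref{lem:chernoff} conditionally on the later stages gives $\Pr(\cE^c)\le2mHSA\,e^{-\ell}=\delta$.

On $\cE$, Propositions~\ref{prop:transport} and~\ref{prop:div} and the positive homogeneity of $L_Q$ give $e_h\le(H-h)t\sqrt\kappa$. The extra KL hypothesis holds because $\Phat^o_{h,s,a}\ll P^o_{h,s,a}$. By \eqref{eq:rec},
\[
\|V^*_1-V^{\pihat}_1\|\le H(H-1)\,t\sqrt\kappa\le H^2\sqrt{2\kappa\ell/N}\le\epsilon.\qedhere
\]
\end{proof}

\section{Conclusion}

On a finite state space, the error of a robust Bellman update at a fixed value function is controlled by the errors of at most $S^2$ sample means. With this observation, the sample complexity of RPVL for all four uncertainty sets follows from a Chernoff bound and a union bound, as it does without robustness. The argument keeps the factor $H^5$ and does not recover the sharper horizon dependence of variance-based analyses.

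\begin{thebibliography}{99}\small
\bibitem[Blanchet and Murthy(2019)]{blanchet} J.~Blanchet and K.~Murthy. Quantifying distributional model risk via optimal transport. \emph{Math. Oper. Res.}, 44(2), 2019.
\bibitem[Clavier et~al.(2023)]{clavier} P.~Clavier, E.~Le~Pennec and M.~Geist. Towards minimax optimality of model-based robust reinforcement learning. arXiv:2302.05372, 2023.
\bibitem[Dam et~al.(2026)]{dam} T.~Dam, K.~Panaganti, B.~Driss and A.~Wierman. Online robust reinforcement learning through Monte-Carlo planning. arXiv:2609.18599, 2026.
\bibitem[Duchi and Namkoong(2021)]{duchi} J.~Duchi and H.~Namkoong. Learning models with uniform performance via distributionally robust optimization. \emph{Ann. Statist.}, 49(3), 2021.
\bibitem[Gao and Kleywegt(2023)]{gao} R.~Gao and A.~Kleywegt. Distributionally robust stochastic optimization with Wasserstein distance. \emph{Math. Oper. Res.}, 48(2), 2023.
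\bibitem[Ho et~al.(2018)]{ho} C.~P. Ho, M.~Petrik and W.~Wiesemann. Fast Bellman updates for robust MDPs. \emph{ICML}, 2018.
\bibitem[Hoeffding(1963)]{hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58, 1963.
\bibitem[Iyengar(2005)]{iyengar} G.~Iyengar. Robust dynamic programming. \emph{Math. Oper. Res.}, 30(2), 2005.
\bibitem[Kakade(2003)]{kakade} S.~Kakade. \emph{On the Sample Complexity of Reinforcement Learning}. PhD thesis, University College London, 2003.
\bibitem[Kusuoka(2001)]{kusuoka} S.~Kusuoka. On law invariant coherent risk measures. \emph{Adv. Math. Econ.}, 3, 2001.
\bibitem[Levy et~al.(2020)]{levy} D.~Levy, Y.~Carmon, J.~Duchi and A.~Sidford. Large-scale methods for distributionally robust optimization. \emph{NeurIPS}, 2020. arXiv:2010.05893.
\bibitem[Li et~al.(2025)]{li} Z.~Li, S.~Wang and N.~Si. Near-optimal sample complexities of divergence-based S-rectangular distributionally robust reinforcement learning. arXiv:2505.12202, 2025.
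\bibitem[Lu et~al.(2026)]{lu} C.~Lu, Z.~Chen and N.~Si. Distributionally robust average-reward reinforcement learning: finite-sample guarantees under weak communication. arXiv:2609.32727, 2026.
\bibitem[Nilim and El~Ghaoui(2005)]{nilim} A.~Nilim and L.~El~Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. \emph{Oper. Res.}, 53(5), 2005.
\bibitem[Panaganti and Kalathil(2022)]{panaganti} K.~Panaganti and D.~Kalathil. Sample complexity of robust reinforcement learning with a generative model. \emph{AISTATS}, 2022.
\bibitem[Pichler(2013)]{pichler} A.~Pichler. Evaluations of risk measures for different probability measures. \emph{SIAM J. Optim.}, 23(1), 2013.
\bibitem[Shapiro(2017)]{shapiro} A.~Shapiro. Distributionally robust stochastic programming. \emph{SIAM J. Optim.}, 27(4), 2017.
\bibitem[Shi et~al.(2023)]{shi} L.~Shi, G.~Li, Y.~Wei, Y.~Chen, M.~Geist and Y.~Chi. The curious price of distributional robustness in reinforcement learning with a generative model. arXiv:2305.16589, 2023; revised 2025.
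\bibitem[Wang et~al.(2023)]{wangsi} S.~Wang, N.~Si, J.~Blanchet and Z.~Zhou. Sample complexity of variance-reduced distributionally robust Q-learning. arXiv:2305.18420, 2023.
\bibitem[Wang et~al.(2026)]{wangdeng} Y.~Wang, Z.~Deng, N.~D. Bastian and S.~Zou. Improved sample complexity of robust reinforcement learning with KL uncertainty sets. arXiv:2611.33592, 2026.
\bibitem[Xu, Lanzetti and Paccagnan(2026)]{xlp} H.~Xu, N.~Lanzetti and D.~Paccagnan. Tight out-of-distribution assessment and certification of learning-based methods. arXiv:2612.50624, 2026.
\bibitem[Xu et~al.(2023)]{xpk} Z.~Xu, K.~Panaganti and D.~Kalathil. Improved sample complexity bounds for distributionally robust reinforcement learning. \emph{AISTATS}, 2023. arXiv:2303.02783.
\bibitem[Yang et~al.(2021)]{yang} W.~Yang, L.~Zhang and Z.~Zhang. Towards theoretical understandings of robust Markov decision processes: sample complexity and asymptotics. arXiv:2105.03863, 2021.
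\bibitem[Zhou et~al.(2021)]{zhou} Z.~Zhou, Z.~Zhou, Q.~Bai, L.~Qiu, J.~Blanchet and P.~Glynn. Finite-sample regret bound for distributionally robust offline tabular reinforcement learning. \emph{AISTATS}, 2021.
\end{thebibliography}

\appendix
\begin{center}\Large\bf Supplementary Materials\end{center}

\section{Technical Results}\label{app:tech}

Besides \eqref{eq:bellman}, we quote two textbook results. The first is linear programming duality: a feasible, bounded linear program and its dual attain the same optimal value. The second is the Chernoff bound \citep[Theorem 1]{hoeffding}. If $\bar X$ is the average of $N$ i.i.d.\ variables in $[0,1]$ with mean $\mu\in(0,1)$, then $\Pr(\bar X\ge a)$ for $a\in[\mu,1]$, and $\Pr(\bar X\le a)$ for $a\in[0,\mu]$, are at most $e^{-N\,\mathrm{kl}(a,\mu)}$. Here $\mathrm{kl}(a,\mu)=a\log\frac a\mu+(1-a)\log\frac{1-a}{1-\mu}$.

\begin{proof}[Proof of Lemma~\ref{lem:chernoff}]
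Let $\mu=Qg$. The cases $\mu\in\{0,1\}$ are trivial. Otherwise
\[
\mathrm{kl}(a,\mu)=\int_\mu^a\frac{a-x}{x(1-x)}\,dx\ge\frac{(a-\mu)^2}{2\max\{a,\mu\}}.
\]
The right side increases as $a$ moves away from $\mu$. On each side of $\mu$, apply the Chernoff bound at the point where it equals $t^2/2$. If one side has no such point in $[0,1]$, all values on that side are $t$-close to $\mu$.
\end{proof}

\section{Proof of Theorem~\ref{thm:source}}\label{app:proofs}

\subsection{Comparison of the thresholds}

Let $\ell_0=\log(2HSA/\delta)$. Then $\ell\le3\ell_0$ when $m=S^2$, and $\ell\le2\ell_0$ when $m=S$. In the stated ranges of $\epsilon$, and for $\lmin\le1$, every logarithm in Theorem~\ref{thm:source} is at least $\ell_0$. The hypothesis of Theorem~\ref{thm:main} now follows in each case.
\begin{itemize}
\item In (i) and (v), $N\ge8H^4\ell_0/\epsilon^2\ge2H^4\ell/\epsilon^2$.
\item In (ii), $C^4/(C-1)^2\ge1+\rho$.
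\item In (iii), take $\lmin=1/(1+\rho+\log(1/\pmin))$. Then $e^{3H/\lmin}/\rho^2\ge e^{3\rho}/(\rho^2\pmin)\ge2/\pmin$.
\item In (iv) with $\rho^2\pmin\le1$, the logarithm is $\ell$ and $1/(\rho^2\pmin^2)\ge1/\pmin$.
\end{itemize}

\subsection{Part (iv) at large radius}\label{app:large}

If $\rho^2\pmin>1$, the adversary can put all its mass on the worst reachable state. This lies in the worst-path regime of \citet{wangdeng}, who identify the order $1/\pmin$ of the sample size there.

The second condition in (iv) gives $t^2\le\pmin/5$. Work on $\cE$, fix $h<H$ and $(s,a)$, and write $Q=P^o_{h,s,a}$ and $\Qhat=\Phat^o_{h,s,a}$. In the numbering by $\Vhat_{h+1}$, let $k$ be the first state with $Q(k)>0$. Then $Q(k)=Q([k])$ and $\Qhat(k)=\Qhat([k])$ are $t$-close. Both are therefore at least
\[
Q(k)-t\sqrt{Q(k)}\ge(1-5^{-1/2})\,\pmin>4e^{-2}\rho^{-2}\ge e^{-\rho}.
\]
So the point mass at $k$ lies in both balls, and it minimizes $P\Vhat_{h+1}$ over each. Hence every $e_h$ is zero, and $\pihat$ is optimal by \eqref{eq:rec}. This completes the proof of Theorem~\ref{thm:source}. \qed

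\paragraph{The extra condition is needed:} Take $H=2$, states $\{0,1,2\}$, $r_1=0$ and $r_2(s,a)=s/2$, with deterministic transitions at stage $2$. At stage $1$, from any state, a safe action leads to state $1$. A risky action leads to state $0$ with probability $\pmin\le1/2$ and to state $2$ otherwise. For $\rho\ge\log(1/\pmin)$, their robust values are $1/2$ and $0$.

Let $1\le N\le1/(2\pmin)$ and fix a starting state. With probability $(1-\pmin)^N\ge1/2$, every sample of the risky action equals $2$. Its empirical KL ball is then a single point, so RPVL chooses it and loses $1/2$. The guarantee thus fails for $\epsilon=\delta=1/4$. Yet the first threshold in (iv) tends to $0$ as $\rho\to\infty$. A minimum sample size of order $1/\pmin$ is therefore necessary.

\subsection{Part (iii) with the dual multiplier as parameter}\label{app:mult}

This subsection is not needed for Theorems~\ref{thm:main} and~\ref{thm:source}. It shows that (iii) also holds for the $\lmin$ used inside the original proof.

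For $Q=P^o_{h,s,a}$ and $V=\Vhat_{h+1}$, define the usual exponential tilt \citep{iyengar,nilim} by
\[
u_\lambda=\frac{e^{-V/\lambda}}{Qe^{-V/\lambda}}\le e^{H/\lambda},\qquad P_\lambda(x)=u_\lambda(x)Q(x).
\]
Call $\lambda>0$ a \emph{multiplier} if $\KL(P_\lambda,Q)=\rho$. These are the positive minimizers of the convex dual objective $\lambda\rho+\lambda\log Qe^{-V/\lambda}$ of \citet{xpk}, whose derivative is $\rho-\KL(P_\lambda,Q)$.

Let $2\lmin$ be the minimum of $1$, $H/\rho$, and the multipliers of all $(h,s,a)$. This is their parameter, minimized over $(h,s,a)$. Every multiplier is at most $H/\rho$, so that term matters only if there are none. As in their proof, $\lmin$ depends on the data through $\Vhat$. This causes no difficulty here, because $\cE$ does not involve $\lmin$.

\begin{proposition}
Let $M=e^{H/(2\lmin)}$. On $\cE$ we have $\|V_1^*-V_1^{\pihat}\|\le MH^2t$. This is at most $\epsilon$ whenever $N$ satisfies the inequality in (iii).
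\end{proposition}

\begin{proof}
Fix $h<H$ and $(s,a)$, and let $\Qhat=\Phat^o_{h,s,a}$. Use the numbering and the increments $\Delta_k$ of Step 2 for $V=\Vhat_{h+1}$. Then $\sum_k\Delta_k\le H-h$, and $|Q([k])-\Qhat([k])|\le t$ on $\cE$. We first show that $L_QV$ has a minimizer with likelihood ratio at most $M$, and that $L_QV-L_{\Qhat}V\le(H-h)Mt$.

Suppose a multiplier $\lambda$ exists. Then $u_\lambda\le M$ and $\log u_\lambda=\rho+(P_\lambda V-V)/\lambda$. Whenever $\KL(P,Q')\le\rho$, the inequality $\log z\le z-1$ gives
\[
\frac{P_\lambda V-PV}{\lambda}=P\log u_\lambda-\rho\le\sum_{x:P(x)>0}P(x)\log\frac{u_\lambda(x)Q'(x)}{P(x)}\le(Q'-Q)u_\lambda.
\]
Taking $Q'=Q$ shows that $P_\lambda$ is a minimizer. Now take $Q'=\Qhat$ and sum by parts, using $0\le u_\lambda(k)-u_\lambda(k+1)\le M\Delta_k/\lambda$. This gives $L_QV-L_{\Qhat}V\le(H-h)Mt$.

Suppose no multiplier exists. Since $\KL(P_\lambda,Q)$ is continuous and vanishes as $\lambda\to\infty$, it is always below $\rho$. Letting $\lambda\to0$ gives $\log(1/Q(B))\le\rho$, where $B$ is the set of minimizers of $V$ on the support of $Q$. So $Q(\cdot\mid B)$ is a minimizer, with likelihood ratio at most $e^\rho\le M$. Also $L_QV\le L_{\Qhat}V$, because $\Qhat\ll Q$.

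In either case, the function $G$ built from this minimizer is $M$-Lipschitz, so \eqref{eq:transfer} gives $L_{\Qhat}V-L_QV\le(H-h)Mt$. Hence $e_h\le(H-h)Mt$, and \eqref{eq:rec} proves the first claim. For the second, $e^{3H/\lmin}=M^6\ge e^{4\rho}M^2\ge2\rho^2M^2$. The inequality in (iii) therefore implies $N\ge4M^2H^4\ell_0/\epsilon^2\ge2M^2H^4\ell/\epsilon^2$.
\end{proof}

\end{document}
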